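\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Gap}{Gap}

\begin{document}
\title{Learning Average Reward Nash Equilibria of Dynamic Information Flow Tracking Games on Graphs with Cycles at a Nearly Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic Information Flow Tracking (DIFT) defends a system against an Advanced Persistent Threat (APT) by inspecting suspicious flows. Inspections are costly and fail with unknown probabilities. Sahabandu et al.\ modeled this conflict as a nonzero-sum, average reward stochastic game and stated an asymptotic learning guarantee for acyclic information flow graphs, on which the game is unichain. We extend the guarantee to graphs with cycles and make it quantitative. The game is then multichain in general, and even the existence of a stationary equilibrium is in question. We prove that an exact stationary average reward Nash equilibrium exists whenever every cycle has a point at which detection is possible, and we show that this hypothesis cannot be deleted. We give an algorithm that observes one trajectory and converges almost surely to such an equilibrium. Its output is an $\varepsilon$-equilibrium after $\widetilde O(NHR^2/(\theta\varepsilon^2))$ steps. Here $N$ is the number of states, $H\le 2N$ is the time needed to test one inspection point, $R$ bounds the rewards, and $\theta$ is the smallest nonzero detection or false-negative rate. No mixing time appears. A lower bound shows that this rate is minimax optimal up to logarithmic factors.
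\end{abstract}

\section{Introduction}

An Advanced Persistent Threat (APT) works toward its targets in stages and tries to remain unnoticed for a long time. Its activity leaves information flows between processes, files and sockets. Dynamic Information Flow Tracking (DIFT) follows these flows and inspects some of them. Since inspections consume resources and can miss the attack, the choice of where to inspect is a strategic one.

Sahabandu, Moothedath, Allen, Bushnell, Lee and Poovendran \cite{source} formulated this choice as a stochastic game on the information flow graph (IFG), with unknown false-negative rates. Their main result \cite[Theorems VI.12 and VI.13]{source} states that, if the IFG is acyclic, their algorithm RL-ARNE converges to an Average Reward Nash Equilibrium (ARNE). No rate is given, and the players must exchange temporal difference errors during training.

Cycles appear as soon as a process reads and writes the same file. In \cite{source} they are removed by node versioning. This preserves the dependencies in a finite log, but it changes the game. On an acyclic graph every attack ends within a bounded time, whereas on a cycle APT can wait indefinitely, and DIFT may prefer to let it. The unichain property is then lost. Both the existence of an ARNE and the learning analysis in \cite{source} rest on that property.

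We assume only that no cycle is \emph{blind}: each cycle has an edge on which DIFT has some chance of detecting APT. Acyclic graphs satisfy this vacuously. Our results are as follows.
\begin{itemize}
\item An exact stationary ARNE exists, and it can be chosen to have a certificate of polynomially bounded magnitude (Theorem~\ref{thm:exist}). With a blind cycle there may be no ARNE (Proposition~\ref{prop:none}).
\item An algorithm, C-ARNE, converges almost surely to an exact ARNE from one trajectory, with no messages between the players. It reaches accuracy $\varepsilon$ after $\widetilde O(NHR^2/(\theta\varepsilon^2))$ steps (Theorem~\ref{thm:main}, the main theorem).
\item Every algorithm needs $\Omega(NHR^2/(\theta\varepsilon^2))$ steps in the worst case (Theorem~\ref{thm:lower}).
\end{itemize}
C-ARNE is model-based and, like RL-ARNE, is trained offline. Our bounds count interactions with the system; we do not claim polynomial running time. We do not use the convergence theorem of \cite{source}, which fails as stated on a small example (Remark~\ref{rem:source}).

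\subsection{Related Work}

Stationary average reward equilibria exist in unichain games \cite{sobel} and under related recurrence and communication conditions \cite{federgruen}. Without such conditions they can fail to exist, even in zero-sum games \cite{bigmatch}. Vieille's theorem \cite{vieille} covers all finite two-player games, but it gives approximate equilibria in history-dependent strategies. Our game is in general neither unichain nor weakly communicating for the defender. If APT quits at the entry points and circles on a distant cycle, DIFT can stay on that cycle but cannot reach it.

RL-ARNE builds on the discounted algorithm of \cite{prasad}. Other DIFT games restrict APT to simple paths \cite{mincut} or have constant-sum total rewards \cite{supervised}. Among recent learning results, Etesami \cite{etesami} treats time-average games with independent, uniformly ergodic chains. He and Parker \cite{heparker} give PAC bounds for general-sum concurrent games with finite-horizon and reachability objectives. For average reward Markov decision processes, the minimax sample complexity is linear in the span of the bias \cite{zurek}. To our knowledge, neither existence nor a sharp rate was known for the game studied here.

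Several of our tools are borrowed. Truncating a bias function is the idea of span-constrained planning \cite{regal,scal}, and forced trembles go back to Selten \cite{selten}. Semialgebraic methods entered stochastic games with \cite{bewley}. Preferring the most degenerate model that fits the data is the device of \cite{cover,dembo}. The lower bound uses the change of measure of \cite{auer}. What we add is the proof that a binding truncation yields an \emph{exact} equilibrium of the untruncated game. We also prove a perturbation bound that is logarithmic in the span. General relative perturbation bounds \cite{ocinneide,solan} lose a factor $N$ at this point, and hence $N^2$ in the sample size.

\subsection{Organization of the Paper}
Section~\ref{sec:def} collects definitions and known tools. Sections~\ref{sec:sys} and~\ref{sec:game} recall the model. Section~\ref{sec:eq} proves existence. Section~\ref{sec:alg} gives the algorithm and the main theorem, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:con} concludes.

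\section{Formal Definitions and Existing Results}\label{sec:def}

\subsection{Average Reward Payoff Structure}
Consider a finite stochastic game with players $k\in\{D,A\}$, and write $-k$ for the opponent of $k$. All policies are stationary. A pair $\pi=(\pi_D,\pi_A)$ induces a Markov chain $\mathbf P(\pi)$. Let $\rho_k(s,\pi)$ be the long-run expected average reward of $k$ from state $s$. It equals the mean one-step reward under some stationary distribution of $\mathbf P(\pi)$.

\begin{defn}
The Nash gap of $\pi$ is
\[
\Gap(\pi)=\max_{k,s}\ \sup_{\pi_k'}\ \big[\rho_k(s,\pi_k',\pi_{-k})-\rho_k(s,\pi)\big].
\]
The pair $\pi$ is an ARNE if $\Gap(\pi)=0$, and an $\varepsilon$-ARNE if $\Gap(\pi)\le\varepsilon$.
\end{defn}
A deviating player faces a finite Markov decision process, so history-dependent deviations gain no more than stationary ones.

\subsection{Semialgebraic Selection}
The following statement combines definable choice, cell decomposition and stratification.

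\begin{prop}[\cite{dries}, Chapters 3, 4 and 6]\label{prop:select}
Let $\cQ\subset\mathbb R^i$ and $\mathcal F\subset\cQ\times\mathbb R^j$ be semialgebraic, and let $\mathcal F$ have a nonempty fiber over every point of $\cQ$. Then there are a semialgebraic map $\Phi$ on $\cQ$ with graph in $\mathcal F$, and a finite partition of $\cQ$ into semialgebraic strata, such that
\begin{enumerate}
\item the restriction of $\Phi$ to each stratum is continuous;
\item if a stratum $X$ meets the closure of a different stratum $Y$, then $\dim X<\dim Y$.
\end{enumerate}
\end{prop}

\subsection{Concentration}
Let $\hat p$ be the mean of $n$ independent Bernoulli$(p)$ variables. Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:bern}
|\hat p-p|\le\sqrt{2p(1-p)L/n}+2L/(3n).
\end{equation}

\section{System and Defender Models}\label{sec:sys}
The IFG is a finite directed graph, which may have cycles. Its nodes are system components and its edges are possible flows. An attack starts at an entry point and has $M$ stages. Stage $j$ is complete when the attack reaches a set $\mathcal D_j$ of nodes. DIFT sees where the tagged flow is and may inspect one of its possible next locations. Inspecting the correct location $a$ detects APT with probability $q(a)=1-FN(a)$, where $FN(a)$ is the false-negative rate.

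\section{Problem Formulation: DIFT-APT Game}\label{sec:game}

\subsection{State Space and Action Space}
The states are an initial state $s_0$ and the pairs $(x,j)$ of a node and a stage. We call $(x,j)$ a \emph{destination} if $x\in\mathcal D_j$. An action of APT is either a \emph{move} to a state other than $s_0$, or the action $\varnothing$, which leads to $s_0$.
\begin{enumerate}
\item At $s_0$, APT moves to $(x,1)$ for an entry point $x$.
\item At a non-destination $(x,j)$, it moves to $(x',j)$ for an out-neighbor $x'$ of $x$, or it quits by playing $\varnothing$.
\item At a destination $(x,j)$ with $j<M$, it must move to $(x,j+1)$.
\item At a destination $(x,M)$, it must play $\varnothing$. This is not a quit and carries no reward.
\end{enumerate}
States that no sequence of moves reaches from $s_0$ never occur and are deleted. Let $\bS$ be the remaining set, $N=|\bS|$, and $\bS^\circ=\bS\setminus\{s_0\}$.

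Simultaneously, DIFT plays $0$ (no inspection) or some $d\in I(s)$. At a state of type 2), $I(s)$ is any prescribed subset of the moves of APT, possibly all of them. Elsewhere $I(s)$ is empty. Each player has at most $N$ actions at each state. The elements of $\cT=\bigcup_s I(s)$ are the \emph{inspection points}.

\subsection{Transition Structure}
Let $(d,a)$ be the actions. If $d=a$, then with probability $q(a)$ APT is detected and the next state is $s_0$. In all other cases the action of APT takes effect. For $q\in[0,1]^{\cT}$, let $\theta=\theta(q)$ be the smallest positive number among $1/2$ and all the $q(a)$ and $1-q(a)$. Rates equal to $0$ or $1$ are allowed.

\subsection{Reward Structure}
The rewards are those of \cite{source}. In stage $j$, APT receives $\alpha_A^j<0$ when detected, $\beta_A^j>0$ on entering a destination, and $\sigma_A^j<0$ on quitting. DIFT has inspection costs $C(s)\le0$. It receives $\alpha_D^j+C(s)$ on a detection. On a quit it receives $\sigma_D^j$, plus $C(s)$ if $d\ne0$. On an undetected move $a$ it receives $C(s)$ if $d\notin\{0,a\}$, and $\beta_D^j$ if $d=0$ and $a$ is a destination of stage $j$. Here $\alpha_D^j,\sigma_D^j>0>\beta_D^j$. All other rewards are zero.

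Call a transition \emph{plain} if it ends neither at $s_0$ nor at a destination. Our positive results use only the following consequence of these definitions. There are constants $0<c\le R$ such that $|r_k|\le R$ on all transitions and
\begin{equation}\label{eq:plain}
\text{on plain transitions:}\qquad r_A=0,\qquad r_D\in\{0\}\cup[-R,-c],\qquad r_D=0\ \text{ if } d=0.
\end{equation}
One can take $c$ to be the smallest nonzero $|C(s)|$. It enters the learning rate only through a logarithm.

\subsection{Information Structure}
Both players know the graph and the rewards, and they observe the states. Neither knows $q$ or $\theta$. We write $\Gap_q$ for the Nash gap in the game with rates $q$.

\section{Analyzing ARNE of the DIFT-APT Game}\label{sec:eq}

A move from $s$ to $a$ is \emph{monitored} if $a\in I(s)$ and $q(a)>0$. A cycle of moves stays in one stage and contains neither $s_0$ nor a destination. It is \emph{blind} if none of its moves is monitored.

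\begin{assumption}\label{as:blind}
There is no blind cycle.
\end{assumption}

Let $\cQ$ be the set of all $q$ that satisfy Assumption~\ref{as:blind}, and put
\[
\tau=N^2/\theta,\qquad \Lambda=\frac{100N^5R^2}{\theta c}.
\]
Given $\pi$ and $h:\bS\to\mathbb R$, let $Q_k^h(s,b)$ be the expectation of $r_k+h(s')$ when, at $s$, player $k$ plays $b$ and the opponent plays $\pi_{-k}(s)$. Here $s'$ denotes the next state.

\begin{defn}\label{def:cert}
A pair $\pi$ is \emph{certified for $q$} if there are numbers $\rho_k\in[-R,R]$ and functions $h_k$, with $h_k(s_0)=0$ and $|h_k|\le N\Lambda$, such that
\begin{equation}\label{eq:cert}
Q_k^{h_k}(s,b)\le\rho_k+h_k(s)\qquad\text{for all }k,s,b,
\end{equation}
and one of the following holds.
\begin{enumerate}
\item \emph{Regular case:} \eqref{eq:cert} is an equality whenever $\pi_k(s,b)>0$.
\item \emph{Stalemate:} $\rho_D=\rho_A=0$, and under $\pi$ every transition of positive probability from a recurrent state gives both players zero reward.
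\end{enumerate}
\end{defn}

A certified pair is an ARNE. Indeed, averaging \eqref{eq:cert} over a stationary distribution shows that no deviation earns more than $\rho_k$, and in both cases $\pi$ earns $\rho_k$ from every state.

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{as:blind}, the DIFT-APT game has a certified pair. In particular, it has an ARNE.
\end{theorem}

We solve the Bellman equations with a cap on the values and with small trembles. If a cap binds, we find a set of states in which both players are content to remain, and this gives a stalemate. Otherwise we let the trembles vanish.

\subsection{A Capped Bellman System}
Put $m(s_0)=0$. For $s\in\bS^\circ$, let $m(s)$ be one plus the largest number of destinations that a sequence of moves from $s$ can enter. Then $1\le m(s)\le N$. A transition from $s\in\bS^\circ$ satisfies
\begin{equation}\label{eq:m}
m(s')\le m(s)\ \text{ and }\ r_k\le0\quad\text{if it is plain},\qquad m(s')\le m(s)-1\quad\text{otherwise}.
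\end{equation}

We consider functions $v_k$ with $v_k(s_0)=0$ and $v_k\le\Lambda m$. On $\bS^\circ$ let $u_k=\Lambda m-v_k\ge0$ be the distance to the cap. Let $\gamma(s)$ be the length of the longest subinterval of $[0,u_A(s)]$ whose interior contains no value of $u_A$. This is twice the maximum, over $t\in[0,u_A(s)]$, of the distance from $t$ to $\{0\}\cup u_A(\bS^\circ)$. Hence it is continuous in $v_A$. Put
\[
W=\{s\in\bS^\circ:\gamma(s)\le R\}.
\]
Thus $s\in W$ when $u_A(s)$ is reached from $0$ through values of $u_A$ by increments of at most $R$. Every zero of $u_A$ lies in $W$, and for $s\in W$ and $s'\in\bS^\circ$,
\begin{equation}\label{eq:W}
u_A(s)\le(N-1)R,\qquad\qquad u_A(s')\le u_A(s)+R\ \Longrightarrow\ s'\in W.
\end{equation}

Fix $0<\xi\le1/(8N^2)$. Put $\xi_{s_0}=\xi$ and $\xi_s=\xi\min\{1,(\gamma(s)/R-1)^+\}$ on $\bS^\circ$, so that $\xi_s=0$ exactly on $W$. From a pair $\bar\pi$ define $\pi$ by
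\[
\pi_D(s)=(1-\xi)\bar\pi_D(s)+\xi\,\mathbf 1_{0},\qquad
\pi_A(s)=(1-\xi_s)\bar\pi_A(s)+\xi_s\,\mathrm{unif}(s),
\]
where $\mathbf 1_0$ is the point mass on action $0$ and $\mathrm{unif}(s)$ is uniform on the actions of APT. Let $V_k(s)=\max_bQ_k^{v_k}(s,b)$, computed against $\pi_{-k}$. We call the maximizing actions \emph{greedy}.

\begin{lemma}\label{lem:fixed}
There are $\bar\pi$, $\rho_k\in[-R,R]$ and $v_k\ge-2R\tau$ such that $\bar\pi$ uses only greedy actions and
\begin{equation}\label{eq:fixed}
\rho_k=V_k(s_0),\qquad v_k(s)=\min\{\Lambda m(s),\,V_k(s)-\rho_k\}\quad(s\in\bS^\circ).
\end{equation}
\end{lemma}
\begin{proof}
Let $\rho_k$ range over $[-2R,2R]$ and $v_k(s)$, $s\in\bS^\circ$, over $[-\Lambda,\Lambda m(s)]$. Map $(\bar\pi,\rho,v)$ to the set of greedy policy pairs, together with the projections of $V_k(s_0)$ and $V_k(s)-\rho_k$ onto these intervals. Since $Q_k^{v_k}$ is continuous in $(\bar\pi,v)$, Kakutani's theorem gives a fixed point.

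Suppose $\rho_k>R$. If $v_k$ had a positive maximum at $s$, then $v_k(s)\le V_k(s)-\rho_k\le R+v_k(s)-\rho_k<v_k(s)$. So $v_k\le0$ and $V_k(s_0)\le R$, which contradicts $\rho_k>R$. Suppose $\rho_k<-R$. A negative minimum at $s$ would give $v_k(s)\ge V_k(s)-\rho_k>v_k(s)$. So $v_k\ge0$ and $V_k(s_0)\ge-R$, again a contradiction. Hence $|\rho_k|\le R$ and $\rho_k=V_k(s_0)$.

Now let $k$ play uniformly against $\pi_{-k}$. We claim that from any state of $\bS^\circ$ the chain reaches $s_0$ within $N$ steps with probability at least $\theta/N$. A walk of $N$ moves contains a cycle. Therefore, within $N$ steps and unless $s_0$ comes first, APT is at a state where $\varnothing$ is available, and by Assumption~\ref{as:blind} it attempts a monitored move. A uniform APT takes the first such $\varnothing$ with probability at least $1/N$. A uniform DIFT detects the first such attempt with probability at least $\theta/N$. This proves the claim, so the expected time to reach $s_0$ is at most $\tau$.

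Whenever $v_k(s)<0$, we have $v_k(s)\ge V_k(s)-\rho_k\ge\E[v_k(s')\mid s]-2R$ in this chain. Stopping at the first state with $v_k\ge0$ gives $v_k\ge-2R\tau>-\Lambda$. The lower projection is thus inactive, and \eqref{eq:fixed} follows.
\end{proof}

Fix such a solution. We say that the cap of $k$ \emph{binds} at $s\in\bS^\circ$ if $V_k(s)-\rho_k>\Lambda m(s)$. For a transition from $s\in\bS^\circ$ define the \emph{loss} $X_k=\Lambda m(s)-r_k-v_k(s')$.

\begin{lemma}\label{lem:loss}
The following hold for $s\in\bS^\circ$.
\begin{enumerate}
\item $X_k\ge u_k(s')\ge0$ on plain transitions, and $X_k\ge\Lambda/2$ on all others.
\item If $k$ plays a greedy action against $\pi_{-k}(s)$, then $\E X_k\le u_k(s)+R$.
\item If the cap of $k$ binds at $s$, then $u_k(s)=0$ and $\rho_k<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement 1) follows from \eqref{eq:m} and $\Lambda-R\ge\Lambda/2$. A greedy action has $\E X_k=\Lambda m(s)-V_k(s)$. By \eqref{eq:fixed} this is at most $u_k(s)-\rho_k$, which gives 2). It is also nonnegative, so $V_k(s)\le\Lambda m(s)$, which gives 3).
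\end{proof}

\subsection{From a Binding Cap to a Stalemate}

\begin{lemma}\label{lem:stale}
Suppose $\rho_D,\rho_A\le0$. Let $Z\subset\bS^\circ$ be nonempty, and let $\pi'$ be a policy pair such that
\begin{enumerate}
\item $\pi'(s)=\pi(s)$ and $\xi_s>0$ for every $s\notin Z$;
\item under $\pi'$, transitions from $Z$ stay in $Z$ and have zero rewards;
\item $u_k(s)\le2NR$ whenever $\pi'_{-k}(s)\ne\pi_{-k}(s)$.
\end{enumerate}
Then $\pi'$ is certified.
\end{lemma}
\begin{proof}
Outside $Z$, APT uses every action and DIFT uses $0$ with positive probability. In the graph of APT's actions, every state leads to $s_0$ and $s_0$ leads to every state. Hence $Z$ is reachable from everywhere, and by 2) it contains all recurrent states.

It remains to verify \eqref{eq:cert} for $\pi'$, with both constants equal to zero and $h_k=\min\{v_k,Rm\}$. If $s\in\bS^\circ$ and $v_k(s)\ge Rm(s)$, then by \eqref{eq:m} every transition satisfies $r_k+h_k(s')\le Rm(s)=h_k(s)$. If $v_k(s)<Rm(s)$, then $u_k(s)>2NR$. So the opponent's policy at $s$ is unchanged, $v_k(s)$ is below its cap, and
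\[
Q_k^{h_k}(s,b)\le V_k(s)=v_k(s)+\rho_k\le h_k(s).
\]
Finally, $Q_k^{h_k}(s_0,b)\le V_k(s_0)=\rho_k\le0$.
\end{proof}

\begin{lemma}\label{lem:A}
If $W$ is nonempty and $\rho_A\le0$, then a certified pair exists.
\end{lemma}
\begin{proof}
Let $s\in W$ and $\pi_A(s,a)>0$. Since $\xi_s=0$, the action $a$ is greedy. By \eqref{eq:W} and Lemma~\ref{lem:loss}, its expected loss is at most $u_A(s)+R\le NR<\Lambda/2$. So $a$ is a move to a non-destination. The loss on detection exceeds the expected loss, and otherwise the loss is at least $u_A(a)$. Therefore $u_A(a)\le u_A(s)+R$, and $a\in W$ by \eqref{eq:W}.

If this move is monitored, then also $\pi_D(s,a)\,\theta\Lambda/2\le NR$. The inspections that can detect APT under $\pi_A(s)$ thus have total probability at most $2N^2R/(\theta\Lambda)<1/2$. Greedy actions of DIFT have total probability at least $1-\xi>1/2$. So some greedy action of DIFT never detects APT at $s$. Under that action, all transitions are plain and stay in $W$. Taking $s$ to maximize $v_D$ on $W$, we get
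\[
v_D(s)+\rho_D\le V_D(s)\le\max_W v_D=v_D(s).
\]
Hence $\rho_D\le0$. Apply Lemma~\ref{lem:stale} with $Z=W$, changing only the policy of DIFT on $W$, where it now plays $0$.
\end{proof}

\begin{lemma}\label{lem:D}
If the cap of DIFT binds at some state, then a certified pair exists.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:loss}, $\rho_D<0$ and $u_D=0$ at that state. Run the game from there for $N$ steps, with DIFT playing $\bar\pi_D$ and APT playing $\pi_A$. Let $Y_t$ be the value of $u_D$ after $t$ steps if all transitions so far were plain, and $\Lambda/2$ otherwise. By Lemma~\ref{lem:loss}, $Y_t+(N-t)R$ is a nonnegative supermartingale that starts at $NR$. Hence $\max_tY_t\ge2NR$ with probability at most $1/2$. The probability that APT ever draws an action of probability below $1/(4N^2)$ is at most $1/4$.

Some run avoids both events. Its $N$ transitions are plain, so it contains a simple cycle $Z$. Writing $a_s$ for the successor of $s$ on $Z$, we have
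\[
u_D(s)<2NR,\qquad\pi_A(s,a_s)\ge\frac1{4N^2}>\xi\qquad(s\in Z).
\]
In particular, $a_s$ is greedy.

We claim that, against $\pi_D(s)$, the move $a_s$ is never detected and gives zero rewards. This is clear for $d=0$. Any other action $d$ used by $\pi_D(s)$ is greedy. By Lemma~\ref{lem:loss}, the probability of a non-plain transition under $(d,\pi_A(s))$ is then at most
\[
p:=\frac{6NR}{\Lambda}=\frac{6\theta c}{100N^4R}<\frac{\theta}{4N^2}.
\]
So $d$ cannot detect $a_s$. Suppose that $(d,a_s)$ gives DIFT a nonzero reward, which by \eqref{eq:plain} is at most $-c$. Replace $d$ by $0$, keep the action of APT, and compare the values of $r_D+v_D(s')$. If the transition under $d$ was plain, this quantity does not decrease, and it increases by at least $c$ when APT plays $a_s$. Otherwise the reward falls by at most $2R$, and the next state either stays the same or changes from $s_0$ to a state with $v_D\ge-2R\tau$. Thus
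\[
Q_D^{v_D}(s,0)-Q_D^{v_D}(s,d)\ge\frac{c}{4N^2}-4R\tau p=\frac{c}{100N^2}>0.
\]
This contradicts the greediness of $d$ and proves the claim.

It follows that $v_A(s)+\rho_A\le V_A(s)=v_A(a_s)$ on $Z$. Summing around the cycle gives $\rho_A\le0$. If $W$ is nonempty, apply Lemma~\ref{lem:A}. Otherwise $\xi_s>0$ everywhere. Then apply Lemma~\ref{lem:stale}, changing only the policy of APT on $Z$, where it now plays $a_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
For each $\xi$ take a solution from Lemma~\ref{lem:fixed}. If the cap of APT binds in one of them, then $W$ is nonempty and $\rho_A<0$, so Lemma~\ref{lem:A} applies. If the cap of DIFT binds, Lemma~\ref{lem:D} applies. Otherwise every solution satisfies $V_k=\rho_k+v_k$ on $\bS$, with $|v_k|\le N\Lambda$. Let $\xi\to0$ along a subsequence on which $(\bar\pi,\rho,v)$ converges. The pairs $\pi$ and $\bar\pi$ have the same limit. The equations and the greediness of $\bar\pi$ pass to the limit, which gives the regular case with $h_k=v_k$.
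\end{proof}

\subsection{The Role of Blind Cycles}

\begin{prop}\label{prop:none}
There is a DIFT-APT game with one blind cycle and no ARNE.
\end{prop}
\begin{proof}
Take one entry point $e$ and the edges $e\to b$, $e\to g$, $g\to w$, $w\to w'$ and $w'\to w$. Let $M=2$ and $\mathcal D_1=\{b\}$, and let $\mathcal D_2$ be an isolated node. After reaching $b$, APT passes to stage 2 and must quit. All moves along edges may be inspected, with $q(b)=q(g)=1$ and $q(w)=q(w')=0$. In both stages let
\[
\alpha_A=\sigma_A=-1,\quad\beta_A=2,\quad\alpha_D=10,\quad\beta_D=-1,\quad\sigma_D=2,\quad C\equiv-1.
\]
Suppose $\pi$ is an ARNE, and consider payoffs from $s_0$. If DIFT inspects $g$ at $e$ and nothing else, every attack ends within four steps and pays it at least $1$. So its equilibrium payoff is positive. Since $r_D\le0$ on the cycle, $s_0$ must be recurrent under $\pi$.

The payoff of APT is nonnegative. Indeed, if $\pi_D(e,g)<1$, it can reach the cycle and stay there. If $\pi_D(e,g)=1$, it can earn $1$ per attack through $b$. Under $\pi$, every attack that does not try $b$ ends and pays APT $-1$. If such attacks had positive probability, attacks that try $b$ would need a positive expected reward, and always trying $b$ would be strictly better. Hence $\pi_A(e,b)=1$.

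DIFT then earns $9$ in two steps by inspecting $b$, and $1$ in four steps otherwise. So $\pi_D(e,b)=1$ and the payoff of APT is $-1/2$, a contradiction.
\end{proof}

\section{Design and Analysis of C-ARNE Algorithm}\label{sec:alg}

\subsection{C-ARNE: Learning a Certified Equilibrium}
For each $a\in\cT$ fix a shortest sequence of moves from $s_0$ to a state $s$ with $a\in I(s)$. In a \emph{probe} of $a$, APT follows this sequence while DIFT plays $0$, and then both play $a$. If APT is not detected, it returns to $s_0$ as soon as it can. Each probe yields an independent Bernoulli$(q(a))$ sample. Let $H\le2N$ bound the number of steps in a probe.

The set $\{(q,\pi):q\in\cQ,\ \pi\text{ is certified for }q\}$ is semialgebraic. Indeed, Definition~\ref{def:cert} involves only existential quantifiers, polynomial inequalities, and case distinctions on which of the numbers $\pi_k(s,b)$, $q(a)$ and $1-q(a)$ vanish. The fibers are nonempty by Theorem~\ref{thm:exist}. Fix a map $\Phi$ and strata as in Proposition~\ref{prop:select}. They depend only on the known data. For rational rewards they can be computed by quantifier elimination before any sampling.

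\begin{algorithm}[h]
\caption{C-ARNE}\label{alg}
\begin{algorithmic}[1]
\For{$n=1,2,\dots$}
\State Probe each $a\in\cT$ once. Let $\hat q^n(a)$ be the frequency of detection in its $n$ probes.
\State $B_n\gets\{p\in\cQ:\ |p(a)-\hat q^n(a)|^2\le\hat q^n(a)(1-\hat q^n(a))\frac{\log n}{n}\ \text{ for all }a\in\cT\}$
\If{$B_n$ is empty}
\State Output the uniform pair as $\pi^n$.
\Else
\State By a fixed rule, choose $\tilde q^n\in B_n$ whose stratum has the least possible dimension.
\State Output $\pi^n=\Phi(\tilde q^n)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The schedule is fixed, and the outcome of a probe can be read from the states. Each player can therefore run its own copy of Algorithm~\ref{alg} without exchanging messages.

\begin{remark}\label{rem:source}
A new algorithm is needed even on acyclic graphs. Take $M=1$ and two isolated entry points, one of which is the destination. Let $\beta_A=\sigma_D=1$ and $\beta_D=\sigma_A=-1$. Then $r_A+r_D=0$ on every transition, and in the only ARNE APT always chooses the destination. RL-ARNE, as printed in \cite{source}, starts its value, average reward and gradient estimates at zero. Its linear updates preserve $v_D=-v_A$ and $\rho_D=-\rho_A$. The two temporal difference errors therefore cancel, the gradient estimate stays zero, and the policy never leaves its initial value. The proof in \cite{source} assumes that this gradient is nonzero.
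\end{remark}

\subsection{Convergence Proof of the C-ARNE Algorithm}
Let $q\in\cQ$ be the true vector of rates, let $\theta=\theta(q)$, and put
\[
\ell=\log\Big(1+\frac{200N^6R}{\theta c}\Big)\ge1.
\]
The next lemma, proved in the Appendix, shows that only the logarithm of the magnitude of a certificate matters.

\begin{lemma}\label{lem:robust}
Let $0\le\eta\le1/2$, and suppose that $|\tilde q(a)-q(a)|\le\eta\,q(a)(1-q(a))$ for all $a\in\cT$. If $\pi$ is certified for $\tilde q$, then $\Gap_q(\pi)\le20\eta\ell R$.
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
Consider a DIFT-APT game on any IFG, under Assumption~\ref{as:blind}. The outputs of Algorithm~\ref{alg} have the following properties.
\begin{enumerate}
\item Almost surely, $\pi^n$ converges to $\Phi(q)$, which is an exact ARNE.
\item For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Gap_q(\pi^n)\le100\,R\,\ell\,\sqrt{\frac{\log(4Nn^2/\delta)}{\theta n}}\qquad\text{for all }n\ge1.
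\]
\end{enumerate}
In particular, with probability at least $1-\delta$, every output after $\widetilde O\big(NHR^2/(\theta\varepsilon^2)\big)$ steps of the game is an $\varepsilon$-ARNE. Here $\widetilde O$ hides a factor polylogarithmic in $N$, $1/\theta$, $R/c$, $R/\varepsilon$ and $1/\delta$.
\end{theorem}
\begin{proof}
If $q(a)\in\{0,1\}$, then $\hat q^n(a)=q(a)$, and every $p\in B_n$ has $p(a)=q(a)$.

We first prove 1). In the other coordinates, the law of the iterated logarithm gives $|\hat q^n(a)-q(a)|^2=O(\log\log n/n)$ almost surely. Hence $q\in B_n$ for all large $n$, and $B_n$ shrinks to $q$. Eventually $B_n$ meets only strata whose closure contains $q$. By Proposition~\ref{prop:select}, the stratum of $q$ has strictly smaller dimension than all the others among these. So $\tilde q^n$ eventually lies in the stratum of $q$, on which $\Phi$ is continuous. Thus $\pi^n\to\Phi(q)$, which is certified for $q$.

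We now prove 2). Put $L=\log(4Nn^2/\delta)$. By a union bound, with probability at least $1-\delta$, inequality \eqref{eq:bern} holds for all $a$ and $n$. Fix $n$ and put $z=\sqrt{L/(\theta n)}$. If $z>1/10$, the claim follows from $\Gap_q\le2R$. Otherwise, consider a coordinate with $w=q(a)(1-q(a))>0$. Then $w\ge\theta/2$, so $L/n\le2z^2w$ and
\[
|\hat q^n(a)-q(a)|\le2zw+\tfrac43z^2w\le3zw.
\]
Hence $\hat q^n$ has the same zeros as $q$, so it lies in $\cQ$ and $B_n$ is nonempty. Also $\hat q^n(a)(1-\hat q^n(a))\le2w$, which gives $|\tilde q^n(a)-\hat q^n(a)|\le\sqrt{2wL/n}\le2zw$. Lemma~\ref{lem:robust} with $\eta=5z$ proves 2).

The last statement follows because $n$ rounds take at most $nNH$ steps.
\end{proof}

The strata are needed only for statement 1). The proof of 2) applies equally to any pair that is certified for the empirical rates $\hat q^n$.

\section{A Matching Lower Bound}\label{sec:lower}

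\begin{theorem}\label{thm:lower}
Let $N\ge H\ge16$, $0<\theta\le1/4$ and $0<\varepsilon\le R/300$. There is a family of DIFT-APT games that differ only in $q$, satisfy Assumption~\ref{as:blind}, and have at most $N$ states, probes of at most $H$ steps, rewards bounded by $R$, $\theta(q)=\theta$ and $c=\varepsilon$, with the following property. Suppose that a learner controls both players for $t$ steps from $s_0$ and, in each game of the family, outputs an $\varepsilon$-ARNE with probability at least $2/3$. Then $t=\Omega\big(NHR^2/(\theta\varepsilon^2)\big)$, with an absolute constant.
\end{theorem}
\begin{proof}
By scaling, let $R=1$. Choose $\nu=2^j\in(H/16,H/8]$, and put $K=\lfloor N/4\rfloor$ and $\lambda=300\varepsilon\le1$. The IFG consists of
\begin{itemize}
\item a path $e_0\to\dots\to e_{j+\nu-1}$ from the entry point $e_0$, whose last node we call the hub;
\item a ring $w_1\to\dots\to w_\nu\to w_1$;
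\item branches $e_{j+\nu-1}\to b_i\to a_i\to w_2$ for $i=1,\dots,K$.
\end{itemize}
There is one stage, and its destination is isolated. There are at most $3\nu+2K\le N$ states, and a probe takes at most $3\nu+2\le H$ steps. Let $\alpha_A=\sigma_A=-1$, $\alpha_D=\sigma_D=1$ and $C\equiv-\varepsilon$. All moves along edges may be inspected, with
\[
q(e_1)=\dots=q(e_j)=\tfrac12,\qquad q(a_i)=1-f_i,\qquad q(w_1)=\theta,
\]
and $q=0$ elsewhere. In game $0$ all $f_i$ equal $\theta$. Game $i\ge1$ differs only in that $f_i=(1+\lambda)\theta$.

We first show that an $\varepsilon$-ARNE $\pi$ of game $i\ge1$ reveals $i$. All payoffs are from $s_0$. The payoff of APT is $-1/T$, where $T\le\infty$ is the expected return time to $s_0$. Let $\pi_D^*$ inspect the unique move at every node other than the hub. This policy minimizes $T$ against every policy of APT. If APT never quits and chooses its branch with distribution $p$, then under $\pi_D^*$
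\[
T=1+\Big(2-\frac2\nu\Big)+\frac1\nu\Big(\nu+1+\frac\nu\theta\sum_{i'}p_{i'}f_{i'}\Big)=T_0+\lambda p_i,\qquad T_0=5-\frac1\nu.
\]
Quitting only shortens $T$. Let $p$ be the distribution of $\pi_A$ at the hub, conditioned on not quitting, or uniform if it always quits. Let $\pi_A^i$ choose branch $i$ and never quit. Since $-\varepsilon\le r_A+r_D\le0$,
\[
\rho_A(\pi_D^*,\pi_A)\ge-\rho_D(\pi_D^*,\pi_A)-\varepsilon\ge-\rho_D(\pi)-2\varepsilon\ge\rho_A(\pi)-2\varepsilon\ge\rho_A(\pi_D,\pi_A^i)-3\varepsilon.
\]
Consequently
\[
3\varepsilon\ge\frac1{T_0+\lambda p_i}-\frac1{T_0+\lambda}\ge\frac{\lambda(1-p_i)}{36},
\]
and so $p_i>1/2$.

Let $\mathbb P_i$ be the law of the learner's run in game $i$. Let $n_i$ count the steps at which both players play $a_i$. Each such step needs a separate walk from $s_0$ through the hub, so $\sum_in_i\le t/\nu$. The chain rule and the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ for Bernoulli laws give $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\theta\lambda^2\,\E_0n_i$. The events $\{p_i>1/2\}$ are disjoint. By Pinsker's and Jensen's inequalities,
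\[
\frac23\le\frac1K\sum_{i=1}^K\mathbb P_i\big(p_i>\tfrac12\big)\le\frac1K+\sqrt{\frac{\theta\lambda^2t}{\nu K}}.
\]
Since $K\ge4$, we obtain $t\ge\nu K/(9\theta\lambda^2)$. The bounds $\nu\ge H/16$ and $K\ge N/5$ finish the proof.
\end{proof}

\section{Conclusion}\label{sec:con}
The DIFT-APT game has an exact stationary ARNE on every information flow graph without a blind cycle, although the game need not be unichain. C-ARNE converges to such an equilibrium almost surely, and its number of interactions is minimax optimal up to logarithmic factors. A single blind cycle can destroy existence. We leave open whether a certified pair can be computed in polynomial time.

\begin{thebibliography}{99}
\bibitem{source} D. Sahabandu, S. Moothedath, J. Allen, L. Bushnell, W. Lee, and R. Poovendran, ``A reinforcement learning approach for dynamic information flow tracking games for detecting advanced persistent threats,'' arXiv:2007.00076, 2020.
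\bibitem{sobel} M. J. Sobel, ``Noncooperative stochastic games,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{federgruen} A. Federgruen, ``On $N$-person stochastic games with denumerable state space,'' \emph{Adv. Appl. Probab.}, vol. 10, 1978.
\bibitem{bigmatch} D. Blackwell and T. S. Ferguson, ``The big match,'' \emph{Ann. Math. Statist.}, vol. 39, 1968.
\bibitem{vieille} N. Vieille, ``Two-player stochastic games I, II,'' \emph{Israel J. Math.}, vol. 119, 2000.
\bibitem{prasad} H. L. Prasad, L. A. Prashanth, and S. Bhatnagar, ``Two-timescale algorithms for learning Nash equilibria in general-sum stochastic games,'' in \emph{AAMAS}, 2015.
\bibitem{mincut} S. Moothedath et al., ``Dynamic information flow tracking for detection of advanced persistent threats: A stochastic game approach,'' arXiv:2006.12327, 2020.
\bibitem{supervised} S. Moothedath et al., ``Stochastic dynamic information flow tracking game using supervised learning for detecting advanced persistent threats,'' arXiv:2007.12327, 2020.
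\bibitem{etesami} S. R. Etesami, ``Fully online decentralized learning in stochastic games with unknown independent chains,'' arXiv:2610.01181, 2026.
\bibitem{heparker} A. Y. He and D. Parker, ``Robust PAC learning of concurrent stochastic games,'' arXiv:2609.04189, 2026.
\bibitem{zurek} M. Zurek and Y. Chen, ``Span-based optimal sample complexity for weakly communicating and general average reward MDPs,'' in \emph{NeurIPS}, 2024.
\bibitem{regal} P. L. Bartlett and A. Tewari, ``REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs,'' in \emph{UAI}, 2009.
\bibitem{scal} R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner, ``Efficient bias-span-constrained exploration-exploitation in reinforcement learning,'' in \emph{ICML}, 2018.
\bibitem{selten} R. Selten, ``Reexamination of the perfectness concept for equilibrium points in extensive games,'' \emph{Int. J. Game Theory}, vol. 4, 1975.
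\bibitem{bewley} T. Bewley and E. Kohlberg, ``The asymptotic theory of stochastic games,'' \emph{Math. Oper. Res.}, vol. 1, 1976.
\bibitem{cover} T. M. Cover, ``On determining the irrationality of the mean of a random variable,'' \emph{Ann. Statist.}, vol. 1, 1973.
\bibitem{dembo} A. Dembo and Y. Peres, ``A topological criterion for hypothesis testing,'' \emph{Ann. Statist.}, vol. 22, 1994.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol. 32, 2002.
\bibitem{ocinneide} C. A. O'Cinneide, ``Entrywise perturbation theory and error analysis for Markov chains,'' \emph{Numer. Math.}, vol. 65, 1993.
\bibitem{solan} E. Solan, ``Continuity of the value of competitive Markov decision processes,'' \emph{J. Theoret. Probab.}, vol. 16, 2003.
\bibitem{dries} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
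\end{thebibliography}

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Since $\Gap_q\le2R$, we may assume $\eta\ell\le1/4$. The vectors $q$ and $\tilde q$ have the same zeros and ones, and $\theta(\tilde q)\ge\theta/2$. Fix a player $k$, and write $\rho,h$ for its certificate and $r$ for its reward. Then $\log(1+|h|/R)\le\ell$ at every state.

Let $k$ use any stationary policy against $\pi_{-k}$. Write $\E$ and $\tilde\E$ for expectations under $q$ and $\tilde q$, and define
\[
\zeta(s)=\rho+h(s)-\tilde\E[r+h(s')\mid s]\ge0,\qquad e(s)=\E[r+h(s')\mid s]-\tilde\E[r+h(s')\mid s].
\]
With $\bar h(s)=\E[h(s')\mid s]$, these definitions give
\begin{equation}\label{eq:drift}
h(s)-\bar h(s)=\E[r\mid s]-\rho+\zeta(s)-e(s).
\end{equation}
From now on, draw $s$ from any stationary distribution of the chain under $q$, and let $(d,a,s')$ be the ensuing transition. The left side of \eqref{eq:drift} has mean zero, so
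\begin{equation}\label{eq:gain}
\E r=\rho-\E\zeta+\E e.
\end{equation}
The two models differ only when $d=a$, and $h(s_0)=0$. Therefore
\[
\E|e|\le\eta J,\qquad J:=\E\big[\mathbf 1\{d=a\}\,q(a)(1-q(a))\,(2R+|h(a)|)\big].
\]

To bound $J$, let $f$ be the convex function with $f(0)=f'(0)=0$ and $f''(x)=1/(R+|x|)$. Then $|f'|\le\ell$ on the convex hull of the range of $h$. Given $(s,d,a)$ with $d=a$, the variable $h(s')$ equals $0$ with probability $q(a)$ and $x=h(a)$ otherwise. Between these two points $f''\ge1/(R+|x|)$. So the gap in Jensen's inequality is at least
\[
\frac{q(a)(1-q(a))\,x^2}{2(R+|x|)}\ge\frac{q(a)(1-q(a))\,(|x|-R)}{2}.
\]
Apply Jensen's inequality once more over $(d,a)$, and use $q(a)(1-q(a))\le1/4$. This yields
\[
\E f(h(s'))\ge\E f(\bar h(s))+\tfrac12\big(J-\tfrac34R\big).
\]
By stationarity, the left side equals $\E f(h(s))$. Hence, by \eqref{eq:drift},
\[
J\le\tfrac34R+2\ell\,\E|h(s)-\bar h(s)|\le\tfrac34R+2\ell\,(2R+\E\zeta+\eta J).
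\]
Since $\eta\ell\le1/4$ and $\ell\ge1$, we get $J\le10\ell R+4\ell\,\E\zeta$, and so
\[
\E|e|\le10\eta\ell R+\E\zeta.
\]

By \eqref{eq:gain}, every policy of $k$ earns at most $\rho+10\eta\ell R$ from every state. In the regular case, $\zeta=0$ under $\pi$, so $\pi$ earns at least $\rho-10\eta\ell R$. In a stalemate, $\pi$ has the same transitions of positive probability under $q$ and $\tilde q$, so it earns exactly $0=\rho$. In both cases $\Gap_q(\pi)\le20\eta\ell R$.
\end{proof}

\end{document}
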